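# The $k$-densest sub-hypergraph can miss a recoverable planted solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planted $k$-densest sub-hypergraph problem, the maximum-likelihood estimator (MLE) is the densest sub-hypergraph that gives the problem its name. We ask whether it finds the planted nodes whenever some estimator can. For every fixed order $d\ge2$, we determine the critical window of partial recovery, both for the MLE and for the optimal estimator. The two windows have the same Gaussian profile, but their centres have different second-order terms, with explicit constants that tend to $3$ and $\pi$ as $d$ grows. With $k=p^\alpha$ planted nodes out of $p$, the MLE is asymptotically optimal at every signal strength if and only if $\alpha\le (d-1)^2/(d^2+1)$. Above this exponent, which is $1/5$ for graphs, there are signal strengths at which a posterior sample contains almost all planted nodes and the densest sub-hypergraph contains almost none. When $k$ is a small constant fraction of $p$, the two thresholds differ by a constant factor.

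## I. Introduction

Statistical limits of high-dimensional recovery problems are often established by analysing maximum likelihood. For exact recovery under a uniform prior nothing is lost, since the MLE minimizes the probability of error. For partial recovery there is no such guarantee, although in many sparse models the MLE attains the optimal threshold to first order.

We examine this issue in the model of Corinzia, Penna, Szpankowski and Buhmann [1]. The hyperedges of a complete $d$-uniform hypergraph carry Gaussian weights, and those inside a hidden set of $k$ nodes have an elevated mean. The analysis in [1] concerns the MLE, while the all-or-nothing transition in [2] concerns the posterior mean. It is remarked in [1] that the precise relation between the two is unknown.

Our question is whether the two transitions can separate completely: *can the posterior be in the "all" phase while the densest sub-hypergraph is still in the "nothing" phase?* We show that it can, and we determine when.

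### A. Contribution

(i) We find the asymptotic probability of partial recovery for the MLE and for the optimal estimator, uniformly in the signal-to-noise ratio (snr). Both thresholds lie below the value predicted by treating solutions as independent. The two shifts are different multiples of one explicit quantity (Theorem 1).

(ii) We deduce the largest loss in success probability incurred by the MLE. It jumps from $0$ to $1$ at the exponent $(d-1)^2/(d^2+1)$ (Theorem 2). For $k=\lfloor\delta p\rfloor$ with $\delta$ small, the separation is a constant factor in the snr (Theorem 3).

### B. Related Work

For $d=2$, Hajek, Wu and Xu [3] point out that the MLE need not be optimal for almost exact recovery, and prove that it is optimal to first order. First-order all-or-nothing transitions are known for sparse matrix and tensor PCA [2], [4] and for hidden weighted sparse graphs [5]. In [6], the MLE is conjectured to have a transition equivalent to that of the posterior mean. Our two thresholds do agree to first order when $k=o(p)$. The separation occurs at a finer scale, which can still be polynomially wider than the critical window.

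For $k$ proportional to $p$, Bayes-optimal estimation under product priors is described by replica formulas [7], [8]. Gamarnik, Jagannath and Sen [9] analyse the MLE for $d=2$ through a Parisi formula, and give a sufficient condition for recovery to leading order in small $k/p$. For spherical tensor PCA, the MLE attains the optimal threshold exactly [10].

In statistical physics, the loss of ferromagnetic order on cooling below the Nishimori line is called reentrance; see [11] for phase diagrams of multi-spin models. The closest rigorous result we know is that of Pei [12, Theorem 7.5], who proves reentrance near the triple point of the multi-spin Ising model of order at least three. We treat a sparse prior, include $d=2$, and compute the asymptotic gap between the Bayes and zero-temperature thresholds.

Several ideas in the proofs are borrowed. Splitting solutions by overlap and using a coverage set follow [1]. Node-wise tests appear in [3], and locally optimal submatrices are counted in [13]. The lower bound on the likelihood ratio is the planting argument of [14]. That nearly extremal Gaussian fields are superconcentrated is due to [15], [16]; we derive the version we need from Ehrhard's inequality, in the spirit of [17].

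## II. Setting

Fix $d\ge2$ and let $\mathcal C_{p,k}$ be the family of $k$-subsets of $\{1,\dots,p\}$, which we call solutions. The planted solution $X$ is uniform in $\mathcal C_{p,k}$. For each $d$-subset $e$ we observe
$$Y_e=\beta\,\mathbb 1_{\{e\subseteq X\}}+Z_e,$$
where the $Z_e$ are independent standard Gaussians. Put
$$N=\binom kd,\qquad M=\binom pk,\qquad L=\log\frac pk,\qquad H(T)=\frac1{\sqrt N}\sum_{e\subseteq T}Y_e .$$
We measure the snr by $\lambda=\beta\sqrt N$ and write $\mathbb P_\lambda$ for the law of the model. The MLE is $X_{\rm MLE}=\arg\max_{T\in\mathcal C_{p,k}} H(T)$, and the posterior is $\Pi(T)\propto e^{\lambda H(T)}$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.

**Assumption 1.** We have $k=o(p)$ and $k\ge p^{\alpha_0}$ for some constant $\alpha_0>0$.

This assumption is in force except in Theorem 3. Limits may be taken along any sequence $p\to\infty$.

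**Definition 1 (Partial recovery).** Fix $\zeta\in(0,1)$. We set
$$P_{\rm MLE}(\lambda)=\mathbb P_\lambda(|X_{\rm MLE}\cap X|\ge\zeta k),\qquad P_{\rm OPT}(\lambda)=\sup_{\hat X}\mathbb P_\lambda(|\hat X\cap X|\ge\zeta k).$$
The supremum is over all, possibly randomized, estimators with values in $\mathcal C_{p,k}$.

Our thresholds are expressed through
$$\lambda_0=\sqrt{2\log M},\qquad \mu=\lambda_0\sqrt{d/k},\qquad \tau=\frac\mu2+\frac L\mu,\qquad \nu=p\,\Phi(-\tau)+k\,\Phi(\tau-\mu).$$
With $a=\frac{d+1}{2d}$, $b=\frac{d-1}{2d}$ and $\kappa=\frac{(d-1)^2}{4d}$, we show in Appendix A that
$$\nu\sim\frac{e^{-dab}}{ab\sqrt{4\pi dL}}\;k\Big(\frac kp\Big)^{\kappa}.\tag{1}$$

**Remark 1.** If the $M$ solutions had independent weights, the success probability would be $\Phi(\lambda-\lambda_0)+o(1)$, as in classical orthogonal signalling. The quantity $\nu$ measures the failure of independence. At snr $\lambda_0$, suppose that each node is classified optimally from its hyperedges to the other planted nodes. Then $\nu$ is asymptotically the expected number of errors.

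## III. Information-Theoretic Thresholds

### A. The two critical windows

Define
$$m=a^{-b}b^{-a},\qquad c_{\rm MLE}=1+m,\qquad c_{\rm OPT}=\frac{\pi}{\sin \pi a}=\frac{\pi}{\cos\frac{\pi}{2d}}.$$

**Theorem 1.** *For $\bullet\in\{{\rm MLE},{\rm OPT}\}$ there is a deterministic sequence*
$$\lambda_\bullet=\lambda_0-(c_\bullet+o(1))\frac{\nu}{\lambda_0}+o(1)$$
*such that, for every fixed $\zeta\in(0,1)$,*
$$\sup_{\lambda\ge0}\big|P_\bullet(\lambda)-\Phi(\lambda-\lambda_\bullet)\big|\to0 .$$

**Lemma 1.** *For every $d\ge2$ we have $c_{\rm OPT}-c_{\rm MLE}>0.06$.*

| $d$ | $2$ | $3$ | $4$ | $\to\infty$ |
|---|---|---|---|---|
| $c_{\rm OPT}$ | $4.443$ | $3.628$ | $3.400$ | $\pi$ |
| $c_{\rm MLE}$ | $4.039$ | $3.381$ | $3.202$ | $3$ |
| $\alpha_d:=\frac{(d-1)^2}{d^2+1}$ | $1/5$ | $2/5$ | $9/17$ | $1$ |

### B. Separation (suboptimality of the MLE)

**Theorem 2.** *For every fixed $\zeta\in(0,1)$,*
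$$\sup_{\lambda\ge0}\big(P_{\rm OPT}(\lambda)-P_{\rm MLE}(\lambda)\big)=2\Phi\Big(\frac{(c_{\rm OPT}-c_{\rm MLE})\,\nu}{2\lambda_0}\Big)-1+o(1).$$
*For $k=\lfloor p^\alpha\rfloor$, this tends to $0$ if $0<\alpha\le\alpha_d$ and to $1$ if $\alpha_d<\alpha<1$.*

*In the latter case, fix $c\in(c_{\rm MLE},c_{\rm OPT})$ and let $\lambda=\lambda_0-c\nu/\lambda_0$. If $\hat X$ is a sample from the posterior, then in probability*
$$\frac{|\hat X\cap X|}{k}\to1,\qquad \frac{|X_{\rm MLE}\cap X|}{k}\to0 .$$

**Theorem 3.** *For all $\zeta\in(0,1)$ and $\epsilon>0$ there is $\delta_0>0$ with the following property. Fix $\delta\in(0,\delta_0)$ and let $k=\lfloor\delta p\rfloor$. Then, for $\bullet\in\{{\rm MLE},{\rm OPT}\}$,*
$$P_\bullet(\lambda)\to\begin{cases}1&\text{if }\lambda\ge\lambda_0-(c_\bullet-\epsilon)\nu/\lambda_0,\\ 0&\text{if }\lambda\le\lambda_0-(c_\bullet+\epsilon)\nu/\lambda_0.\end{cases}$$

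In Theorem 3, $\nu/\lambda_0^2$ tends to a positive constant. Taking $\epsilon=0.02$ therefore separates the two thresholds by a constant factor.

## IV. Competition Between Near and Far Solutions

We reduce the theorems to five lemmas, all proved in Appendix A. Set
$$\Delta=1+\frac{\nu}{\lambda_0},\qquad r=\frac\Delta{\lambda_0},\qquad q_0=\max\{r^{3/4},e^{-L/2}\},\qquad s_0=L^{-3}.$$
Both $q_0$ and $s_0$ tend to zero.

**Definition 2.** A solution $T$ is *far* if $|T\cap X|\le q_0k$, *near* if $|T\cap X|\ge(1-s_0)k$, and *intermediate* otherwise. For $t>0$ let
$$F^{\rm far}_t=\frac1t\log\sum_{T\text{ far}}e^{tH(T)},\qquad F^{\rm far}_\infty=\max_{T\text{ far}}H(T).$$
Define $F_t^{\rm near}$ and $F_t^{\rm mid}$ likewise, and let $D_t=F^{\rm near}_t-F^{\rm far}_t$.

**Lemma 2.** *Suppose $q_0<\zeta^2/3$ and $s_0<1-\zeta$. Take $t=\infty$ for $\bullet={\rm MLE}$ and $t=\lambda$ for $\bullet={\rm OPT}$. For $\eta>0$ let $E_\pm=\{\pm D_t\ge\eta,\ F_t^{\rm mid}\le F_t^{\rm near}-\eta\}$. Then*
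$$\mathbb P_\lambda(E_+)-2e^{-t\eta}\le P_\bullet(\lambda)\le1-\mathbb P_\lambda(E_-)+\frac4\zeta e^{-t\eta}.$$

Let $\mathbb Q_u$ be the law of the observations given $X$ and $H(X)=u$. It does not depend on $\lambda$. Call a sequence *critical* if it equals $\lambda_0+O(\Delta)$. In the next four lemmas, $u$ and $t$ are critical and probabilities refer to $\mathbb Q_u$.

**Lemma 3 (Intermediate solutions).** *With probability tending to one, $F^{\rm mid}_\infty\le F_t^{\rm mid}\le\lambda_0-\lambda_0q_0/20$. Moreover $\lambda_0q_0/\Delta\to\infty$.*

**Lemma 4 (Near solutions).**
$$F^{\rm near}_\infty=u+m\frac{\nu}{\lambda_0}+o_P(\Delta),\qquad F_t^{\rm near}=u+c_{\rm OPT}\frac{\nu}{\lambda_0}+o_P(\Delta).$$

**Lemma 5 (Far solutions).**
$$F^{\rm far}_\infty=\lambda_0-\frac{\nu}{\lambda_0}+o_P(\Delta),\qquad F_t^{\rm far}=\lambda_0+o_P(\Delta).$$

**Lemma 6 (Fluctuations).** *Both $D_t$ and $D_\infty$ differ from their medians by $o_P(1)$. If $t'=t+O(1)$, then $D_{t'}-D_t=o_P(1)$.*

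Lemmas 4 and 5 give
$$D_\infty=u-\lambda_0+c_{\rm MLE}\frac\nu{\lambda_0}+o_P(\Delta),\qquad D_t=u-\lambda_0+c_{\rm OPT}\frac\nu{\lambda_0}+o_P(\Delta).\tag{2}$$

## V. Discussion

Lemmas 4 and 5 explain the separation. In units of $\nu/\lambda_0$, the MLE gains $m$ by exchanging weak planted nodes for strong outside nodes. It gains one more unit because dependence lowers the maximum weight among far solutions. The posterior adds up the likelihoods of all near solutions and gains $c_{\rm OPT}>1+m$. Between the thresholds, the heaviest solution is far, although near solutions carry almost all of the posterior mass.

These results are statistical, and neither estimator is claimed to be efficiently computable. We have not treated growing $d$, nor determined the largest density $k/p$ at which the separation persists.

## Appendix A: Postponed Proofs

Below, $C$ is a constant that may change from line to line. A statement proved for every critical sequence holds uniformly on each interval $[\lambda_0-C\Delta,\lambda_0+C\Delta]$, as one sees by choosing a worst-case sequence.

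*Proof of Lemma 2.* The MLE is near on $E_+$ and far on $E_-$, which settles $t=\infty$. For $t=\lambda$, the near solutions have posterior mass at least $1-2e^{-\lambda\eta}$ on $E_+$. A posterior sample therefore gives the lower bound.

For the upper bound, call $T$ *isolated* if $\Pi\{T':|T'\cap T|>q_0k\}\le2e^{-\lambda\eta}$. This property is determined by $Y$, and $X$ is isolated on $E_-$. Given $Y$ and an estimate $\hat X$, let $\mathcal A$ consist of the isolated $T$ with $|T\cap\hat X|\ge\zeta k$. Choose a maximal subfamily of $\mathcal A$ with pairwise overlaps at most $q_0k$.

Any $n=\lceil2/\zeta\rceil$ members of this subfamily would cover at least $(n\zeta-\binom n2q_0)k>k$ nodes of $\hat X$. So it has at most $2/\zeta$ members. By maximality, each element of $\mathcal A$ shares more than $q_0k$ nodes with one of them. Hence $\Pi(\mathcal A)\le(4/\zeta)e^{-\lambda\eta}$. The claim follows because $X$ has law $\Pi$ given $(Y,\hat X)$. ∎

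### A. Scales and the conditional model

Stirling's formula gives $\log M=k(L+1+o(1))$. Hence $\lambda_0^2\sim2kL$, $\mu^2=2d(L+1)+o(1)$ and $\tau/\mu\to a$. Moreover
$$\frac{(\mu-\tau)^2}2=\frac{\mu^2}8-\frac L2+\frac{L^2}{2\mu^2}=\kappa L+dab+o(1).$$
By the definition of $\tau$,
$$A:=\frac{p\,\varphi(\tau)}{\mu}=\frac{k\,\varphi(\mu-\tau)}{\mu}.$$
Mills' ratio gives $\nu\sim A/a+A/b=A/(ab)$, which proves (1).

Put $R=\lambda_0\Delta=\nu+\lambda_0=r\lambda_0^2$. By (1) and Assumption 1, there is $c>0$ such that $cL^{-3/2}e^{-\kappa L}\le r\le e^{-cL}$ for large $p$. Since $\kappa<(d+1)/4$ and $3(d+1)/8>1$, we get
$$\log p=o(\lambda_0),\quad r=o(q_0),\quad R=o(q_0k),\quad q_0=o(s_0),\quad q_0^{(d+1)/2}=o(r).\tag{3}$$

Fix $X$. For a set $T$ with $|T\cap X|=qk$, write $s=1-q$ and $\rho=\rho(T)=\binom{qk}{d}/N$. Then $\rho\le q^d$ and $1-\rho\le ds$. Gaussian regression gives
$$H(T)=u\,\rho(T)+W(T),\qquad u=H(X).\tag{4}$$
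The centred Gaussian field $W$ has variance $1-\rho^2$ and is independent of $u$. Its law does not depend on $\lambda$. Under $\mathbb P_\lambda$ we have $u=\lambda+g$ with $g$ standard Gaussian.

Split $H(T)=H^{\rm in}(T\cap X)+H^{\rm out}(T)$, where $H^{\rm in}$ collects the hyperedges contained in $X$. The remaining *outside* weights are independent standard Gaussians, independent of the inside weights.

For $B\subseteq X$ of size $qk$, the variable $H^{\rm in}(B)-u\rho$ is centred Gaussian with variance $\rho(1-\rho)$. Put $\psi(x)=x\log(e/x)$ and $\bar q=\max\{\min(q,s),q_0\}$. Let $E_{\rm in}$ be the event that
$$|H^{\rm in}(B)-u\rho|\le2\sqrt{\rho(1-\rho)\,k\,\psi(\bar q)}\qquad\text{for all }B\subseteq X.\tag{5}$$
There are at most $e^{k\psi(\bar q)}$ sets of size $qk$. So $E_{\rm in}$ fails with probability at most $2(k+1)e^{-q_0k}=e^{-\omega(R)}$.

On $E_{\rm in}$, if $|u|\le2\lambda_0$, then (3) and $\log(e/q_0)\le1+L/2$ give
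$$\max_{T\text{ far}}|H^{\rm in}(T\cap X)|\le C\lambda_0q_0^{(d+1)/2}=o(\Delta).\tag{6}$$

### B. Proof for the intermediate solutions

*Proof of Lemma 3.* Let $\mathcal S_q$ be the family of solutions with overlap $qk$. All estimates below are uniform in $q_0<q<1-s_0$.

For $q\le1/2$, the right side of (5) is at most $2q\sqrt k$. For $q>1/2$, it is at most $2s\sqrt{dk(1+3\log L)}$. In both cases it is $o(\lambda_0qs)$.

For $q\le1/4$, the bound $|\mathcal S_q|\le M\binom k{qk}(k/p)^{qk}$ gives
$$\log|\mathcal S_q|\le\log M-qk(L/2-1)=(1-q/2+o(q))\log M.$$
For $q>1/4$ we use the general bound
$$\log|\mathcal S_q|\le\log\Big[\binom k{sk}\binom p{sk}\Big]\le sk\big(L+2\log(e/s)\big),\tag{7}$$
whose right side is $(1+o(1))s\log M$ for $s\ge s_0$. In both cases, $\log|\mathcal S_q|\le(s+\frac34qs)\log M$ for large $p$.

Let $E_{\rm out}(t)$ be the event that, for every intermediate $q$,
$$\sum_{T\in\mathcal S_q}e^{tH^{\rm out}(T)}\le k^2|\mathcal S_q|\,e^{t^2(1-\rho)/2}.$$
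It is decreasing in the outside weights and has probability $1-O(1/k)$ by Markov's inequality. On $E_{\rm in}\cap E_{\rm out}(t)$,
$$\begin{aligned}\frac1t\log\sum_{T\in\mathcal S_q}e^{tH(T)}&\le\lambda_0\Big[\rho+\frac{s+\frac34qs}{2}+\frac{1-\rho}2\Big]+o(\lambda_0qs)+O(\Delta)\\&\le\lambda_0\Big(1-\frac{qs}8\Big)+o(\lambda_0qs).\end{aligned}$$
Here we used $q-\rho\ge qs$, $qs\ge q_0/2$ and $\Delta=o(\lambda_0q_0)$. Summing over $q$ costs at most $(\log k)/t=o(1)$. Thus the bound of the lemma holds on $E_{\rm in}\cap E_{\rm out}(t)$. ∎

### C. Proofs for the near solutions

Near $X$, the weight is approximately a sum of independent node contributions.

**Lemma 7.** *Let $u$ be critical. Under $\mathbb Q_u$, enlarged by one independent Gaussian $\xi$, there are independent variables $w_1,\dots,w_p$ with the following properties.*

*(a) For $i\in X$, $w_i$ depends only on $\xi$ and the inside weights. For $j\notin X$, $w_j$ is an increasing function of the outside weights.*

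*(b) For some $\epsilon_p=O(L^{-1/2})$, the event $E_{\rm lin}$ that*
$$\Big|\lambda_0(H(T)-u)-\sum_{v\in T\triangle X}w_v\Big|\le\epsilon_p|T\triangle X|\qquad\text{for all near }T$$
*has probability $1-e^{-\omega(R)}$.*

*(c) Let $(G,c)$ be $(X^c,a)$ or $(X,b)$. If $f_p\to f$ almost everywhere and $|f_p(x)|\le C\min\{e^x,1+x^2\}$, then*
$$\mathbb E\sum_{v\in G}f_p(w_v)=A\int_{\mathbb R} f(x)e^{-cx}dx+o(A),$$
*and the sum differs from its mean by $o_P(R)$.*

*Proof.* For each node $v$ let
$$h_v=N^{-1/2}\sum_{e:\ v\in e\subseteq X\cup\{v\}}Y_e.$$
For $j\notin X$, the $h_j$ are independent centred Gaussians of variance $d/(k-d+1)$.

The vector $(h_i)_{i\in X}$ is exchangeable and Gaussian with sum $du$. For $i\ne i'$ we have $\operatorname{Var}(h_i-h_{i'})=2\sigma^2$, where $\sigma^2=\binom{k-2}{d-1}/N$. Its covariance is therefore $\sigma^2(\mathbb 1_{\{i=i'\}}-1/k)$. Take $\xi$ centred with variance $\sigma^2/k$, so that the $h_i+\xi$ are independent with mean $ud/k$ and variance $\sigma^2$. Define
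$$w_j=\lambda_0h_j-\mu\tau\quad(j\notin X),\qquad w_i=\mu\tau-\lambda_0(h_i+\xi)\quad(i\in X).$$
These are independent and satisfy (a).

For (b), write $T=(X\setminus J)\cup J'$ with $|J|=|J'|=\ell=sk\ge1$. The remainder
$$U(T)=H(T)-u-\sum_{j\in J'}h_j+\sum_{i\in J}h_i$$
has the form $N^{-1/2}\sum_ec_eY_e$ with $|c_e|\le d$. A coefficient $c_e$ vanishes unless $e\subseteq X\cup J'$ has at least two nodes in $J\cup J'$. There are at most $Cs^2N$ such hyperedges. Hence $|\mathbb EU(T)|\le C\lambda_0s^2$ and $\operatorname{Var}U(T)\le Cs^2$.

Take a union bound using (7). Outside an event of probability $2ke^{-k/L^2}$, every near $T\neq X$ satisfies
$$\frac{\lambda_0|U(T)|}{\ell}\le C\Big(Ls+\sqrt{Ls\,(L+2\log(e/s))+1/L}\Big)\le CL^{-1/2}.$$
Also $|\lambda_0\xi|\le CL^{-1/2}$ outside an event of probability $2e^{-k/L^2}$. The difference in (b) equals $\lambda_0U(T)+\ell\lambda_0\xi$, and $k/L^2=\omega(R)$ by (3). This proves (b).

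For (c), every $w_v$ has variance $\mu^2(1+O(1/k))$. Its mean is $-\mu\tau$ outside $X$ and $-\mu(\mu-\tau)+O(Lr)$ inside $X$. Since $Lr\to0$ and $L/k\to0$, the sum of the densities over $G$ is
$$(1+o(1))\,A\exp\Big(-(c+o(1))x-\frac{x^2}{(2+o(1))\mu^2}\Big),$$
where the $o(1)$ terms do not depend on $x$. As $0<c<1$, dominated convergence gives the mean. The same bound applied to $f_p^2$ gives variance $O(A)=O(R)$, and Chebyshev's inequality finishes the proof. ∎

*Proof of Lemma 4.* We work on $E_{\rm lin}$.

*The maximum.* Let $y=\log(b/a)$, so that $e^{-ay}/a=e^{by}/b=m$. A solution adds as many nodes to $X$ as it removes. Therefore
$$\lambda_0(F_\infty^{\rm near}-u)\le\sum_{j\notin X}(w_j-y+\epsilon_p)_++\sum_{i\in X}(w_i+y+\epsilon_p)_+ .$$
By Lemma 7(c), the right side is $A(m/a+m/b)+o_P(R)=m\nu+o_P(R)$.

Conversely, the sets $\{j\notin X:w_j>y\}$ and $\{i\in X:w_i>-y\}$ both have size $mA+o_P(R)$. Delete $o_P(R)$ elements from the larger set to equalize the sizes. Exchanging the two sets gives a near solution with probability tending to one, since $R=o(s_0k)$. The sums of $(w_j-y)_+^2$ and $(w_i+y)_+^2$ are $O_P(R)$. By Cauchy–Schwarz the deletion costs $o_P(R)$, which proves the matching lower bound.

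*Finite $t$.* By (7), the number of near solutions is $e^{o(\lambda_0^2)}$. Lemma 9 then gives
$$\sup_{t\ge\lambda_0/2}|\partial_tF_t^{\rm near}|=o(1),\tag{8}$$
so we may take $t=\lambda_0$. For $G\in\{X,X^c\}$ let $\Psi_G(y)=\sum_{v\in G}\log(1+e^{w_v+y})$. For $0<c<1$,
$$\int_{\mathbb R}\frac{e^{(1-c)x}}{1+e^x}dx=\frac\pi{\sin\pi c},\qquad\int_{\mathbb R}\log(1+e^x)e^{-cx}dx=\frac{\pi}{c\sin\pi c}.$$
Since $\sin\pi a=\sin\pi b$, Lemma 7(c) yields, for fixed $y$,
$$\Psi_G(0)=\frac{c_{\rm OPT}A}{c}+o_P(R),\qquad\Psi_G'(y)=c_{\rm OPT}Ae^{cy}+o_P(R).\tag{9}$$
The first estimate also holds for $\Psi_G(\epsilon_p)$. Dropping the constraint $|J|=|J'|$ gives
$$\lambda_0(F_{\lambda_0}^{\rm near}-u)\le\Psi_X(\epsilon_p)+\Psi_{X^c}(\epsilon_p)=c_{\rm OPT}\nu+o_P(R).$$

For the lower bound, pass to a subsequence on which $\nu/R$ converges. If the limit is zero, $F^{\rm near}_{\lambda_0}\ge u$ suffices. Otherwise put $n=\lfloor c_{\rm OPT}A\rfloor\le s_0k$. By (9) and monotonicity, the solution $y_G$ of $\Psi'_G(y_G)=n$ is $o_P(1)$.

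Select each $v\in G$ independently with odds $e^{w_v+y_G}$. The number selected has mean $n$, so by Lemma 8(d) it equals $n$ with probability at least $1/(p+1)$. By convexity of $\Psi_G$ and (9),
$$\begin{aligned}\log\sum_{B\subseteq G,\,|B|=n}e^{\sum_{v\in B}w_v}&\ge\Psi_G(y_G)-ny_G-\log(p+1)\\&\ge\Psi_G(0)+y_G(\Psi_G'(0)-n)-\log(p+1)\\&=\Psi_G(0)-o_P(R).\end{aligned}$$
Add these bounds for the two choices of $G$. The solutions obtained by exchanging exactly $n$ nodes then give $\lambda_0(F_{\lambda_0}^{\rm near}-u)\ge c_{\rm OPT}\nu-o_P(R)$. ∎

### D. Proofs for the far solutions

*Proof of Lemma 5.* Define $V_t$ as $F_t^{\rm far}$ with $H^{\rm out}$ in place of $H$. It depends only on the outside weights. By (6), $|V_t-F_t^{\rm far}|=o(\Delta)$ on $E_{\rm in}$, uniformly in $t\in(0,\infty]$.

Let $\theta(u)=\mathbb Q_u(X_{\rm MLE}=X)$. Under the null law $\mathbb P_0$, the maximizer is almost surely unique and all solutions are symmetric. Thus for every interval $I$,
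$$\mathbb P_0(\max_TH(T)\in I)=\int_IM\varphi(u)\theta(u)\,du.\tag{10}$$
Put $u_*=\lambda_0-\nu/\lambda_0$. Since $\Delta^2=o(R)$, uniformly for bounded $z$,
$$M\varphi(u_*-z\Delta)=\exp(\nu+zR+o(R)).\tag{11}$$
Both bounds on the maximum will follow from (10).

*Step 1: upper bound on $V_\infty$.* Let $w_{\rm out}=\max_{j\notin X}w_j$ and $w_{\rm in}=\max_{i\in X}w_i$. If $E_{\rm lin}$ holds and no single exchange improves $X$, then $w_{\rm out}+w_{\rm in}\le2\epsilon_p$. For fixed $y$ and critical $u$, independence and Lemma 7(c) give
$$\mathbb Q_u(w_{\rm out}\le y)=e^{-(1+o(1))Ae^{-ay}/a},\qquad\mathbb Q_u(w_{\rm in}\le y)=e^{-(1+o(1))Ae^{-by}/b}.\tag{12}$$
Here we used that each individual exceedance probability is $O(A/k)=o(1)$. The same formulas hold with $y+o(1)$ on the left.

Fix $\eta>0$, and fix $K$ with $e^{bK}\ge1/(ab)$. For large $p$, the event $w_{\rm out}+w_{\rm in}\le2\epsilon_p$ implies one of the following:

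- $\min(w_{\rm out},w_{\rm in})\le-K$;
- $w_{\rm out}\le y$ and $w_{\rm in}\le-y+2\eta$ for some $y\in\eta\mathbb Z$ with $|y|\le K+2\eta$.

The minimum of $e^{-ay}/a+e^{by}/b$ is $1/(ab)$, attained at $y=0$. By (12), these finitely many events have total probability at most $C_\eta\exp(-(1+o(1))e^{-2\eta}\nu)$. As $\eta$ is arbitrary, $\theta(u)\le\exp(-\nu+o(R))$.

Now $\mathbb P_0(\max H\ge\lambda_0)\le M\Phi(-\lambda_0)\to0$. Applying (10) and (11) to $[u_*+\epsilon\Delta,\lambda_0]$ gives, for every $\epsilon>0$,
$$\mathbb P_0(\max_TH(T)\ge u_*+\epsilon\Delta)\to0.\tag{13}$$
By (6), applied under $\mathbb P_0$, we get $V_\infty\le u_*+o_P(\Delta)$.

*Step 2: lower bound on $V_\infty$.* Suppose that for some $\epsilon>0$ the event $\{V_\infty\le u_*-3\epsilon\Delta\}$ has probability at least $c_0>0$ along a subsequence. Let $u\in I=[u_*-2\epsilon\Delta,u_*-\epsilon\Delta]$ and define
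$$E_1=E_{\rm in}\cap\{w_{\rm in}\le-2\epsilon_p\},$$
$$E_2=\{w_{\rm out}\le-2\epsilon_p\}\cap E_{\rm out}(\lambda_0)\cap\{V_\infty\le u_*-3\epsilon\Delta\}.$$
On $E_1\cap E_2\cap E_{\rm lin}$, the maximizer is $X$. Indeed, other near solutions are excluded by Lemma 7(b), intermediate ones by the proof of Lemma 3, and far ones by (6).

The events $E_1$ and $E_2$ are independent. By (12),
$$\mathbb Q_u(E_1)\ge e^{-(1+o(1))A/b}-e^{-\omega(R)}.$$
The three events defining $E_2$ are decreasing in the outside weights. Harris' inequality therefore gives
$$\mathbb Q_u(E_2)\ge(c_0-o(1))\,e^{-(1+o(1))A/a}.$$
Since $E_{\rm lin}$ fails with probability $e^{-\omega(R)}$, we obtain $\theta(u)\ge\exp(-\nu-o(R))$ uniformly on $I$. By (11), the right side of (10) is at least $\epsilon\Delta\,e^{\epsilon R-o(R)}\to\infty$, which is impossible. Hence $V_\infty=u_*+o_P(\Delta)$, proving the first claim.

*Step 3: upper bound and slope for finite $t$.* For critical $u$ and all $t,y>0$, Markov's inequality and (4) give
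$$\mathbb Q_u\Big(F_t^{\rm far}\ge\lambda_0+\frac{(t-\lambda_0)^2}{2t}+uq_0^d+y\Big)\le e^{-ty}.\tag{14}$$
As $uq_0^d=o(\Delta)$, this shows $F_t^{\rm far}\le\lambda_0+o_P(\Delta)$ for critical $t$.

For fixed $\eta\in(0,1/2)$, (14) also gives $F^{\rm far}_{(1-\eta)\lambda_0}\le(1+\eta^2+o_P(1))\lambda_0$. By Lemma 9 and the first claim,
$$\sup_{t\ge(1-\eta/2)\lambda_0}|\partial_tF_t^{\rm far}|\le\frac{F^{\rm far}_{(1-\eta)\lambda_0}-F_\infty^{\rm far}}{\eta\lambda_0/2}\le2\eta+o_P(1).$$
Consequently
$$\sup_{|t-\lambda_0|\le C\Delta}|\partial_tF^{\rm far}_t|=o_P(1).\tag{15}$$

*Step 4: lower bound for finite $t$.* Put $t_1=\lambda_0-(c_{\rm OPT}+1)\Delta$. The likelihood ratio of $Y$ under $\mathbb P_{t_1}$ with respect to $\mathbb P_0$ is
$$\Lambda=M^{-1}\sum_Te^{t_1H(T)-t_1^2/2}.$$
We have $\mathbb P_{t_1}(\Lambda\le1/k)=\mathbb E_0[\Lambda\mathbb 1_{\{\Lambda\le1/k\}}]\le1/k$. So, with $\mathbb P_{t_1}$-probability tending to one,
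$$\max\{F^{\rm near}_{t_1},F^{\rm mid}_{t_1},F^{\rm far}_{t_1}\}\ge\frac{\log M-\log(3k)}{t_1}+\frac{t_1}2\ge\lambda_0-o(1).$$
Condition on $H(X)\in[t_1-1,t_1]$, an event of probability greater than $1/3$. By Lemmas 3 and 4, the first two terms of the maximum are at most $\lambda_0-\Delta/2$ with probability tending to one. The far term must then attain the bound, so $V_{t_1}\ge\lambda_0-o_P(\Delta)$.

The conditioning does not affect the outside weights. Hence this bound holds unconditionally, and under $\mathbb Q_u$ for every critical $u$. Equations (6) and (15) transfer it to $F_t^{\rm far}$ for every critical $t$. ∎

### E. Proofs of the fluctuation bound and the theorems

*Proof of Lemma 6.* The second assertion follows from (8) and (15).

For the first, let $t$ be critical or infinite. By (4), $F_t^{\rm near}$ is a $\sqrt{2ds_0}$-Lipschitz function of $Z$. By Lemma 8(a), it is within $o_P(1)$ of a deterministic number.

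The variable $F_t^{\rm far}$ is convex in $Z$. It has no atoms, because it increases strictly when a positive constant is added to all outside weights. By Lemma 8(b), the function
$$\Gamma(y)=\Phi^{-1}\big(\mathbb Q_u(F_t^{\rm far}\le y)\big)$$
is concave. Fix $z,\eta>0$ and define $y_\pm$ by $\Gamma(y_\pm)=\pm z$. Lemma 5 gives $y_\pm\sim\lambda_0$.

By (14) and $F_\infty^{\rm far}\le F_{\lambda_0}^{\rm far}$, the probability that $F^{\rm far}_t$ exceeds $(1+\eta)\lambda_0$ is at most $e^{-\eta\lambda_0^2/2}$ for large $p$. Thus $\Gamma((1+\eta)\lambda_0)\ge\lambda_0\sqrt\eta/2$. By concavity,
$$\frac{2z}{y_+-y_-}\ge\frac{\lambda_0\sqrt\eta/2-z}{(1+\eta)\lambda_0-y_+}\to\frac1{2\sqrt\eta}.$$
As $\eta$ is arbitrary, $y_+-y_-\to0$ for every $z$. So $F_t^{\rm far}$, and hence $D_t$, is within $o_P(1)$ of a deterministic number. ∎

*Proof of Theorem 1.* Realize all the laws $\mathbb Q_u$ with one field $W$, as in (4), and write $D_t(u)$. Near solutions have $\rho\ge1-ds_0$ and far solutions have $\rho\le q_0^d$. Therefore, for $u'>u$,
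$$1-ds_0-q_0^d\le\frac{D_t(u')-D_t(u)}{u'-u}\le1.\tag{16}$$

Let $t(\lambda)=\infty$ for the MLE and $t(\lambda)=\lambda$ for OPT. By (16) and Lemma 9, $D_{t(\lambda)}(\lambda)$ is Lipschitz in $\lambda\ge\lambda_0/2$ with a deterministic constant. Its lowest median is therefore continuous in $\lambda$.

By (2), this median changes sign between the two points $\lambda_0-c_\bullet\nu/\lambda_0\pm\Delta$. Let $\lambda_\bullet$ be a zero between them. Applying (2) again gives $\lambda_\bullet=\lambda_0-c_\bullet\nu/\lambda_0+o(\Delta)$, which is the stated expansion.

Fix $x\in\mathbb R$ and let $\lambda=\lambda_\bullet+x$. Lemma 6 gives $D_{t(\lambda)}(\lambda_\bullet)=o_P(1)$. Under $\mathbb P_\lambda$ we have $u=\lambda_\bullet+x+g$, so (16) yields
$$D_{t(\lambda)}=x+g+o_P(1).$$
Also $F^{\rm near}_{t(\lambda)}-F^{\rm mid}_{t(\lambda)}\to\infty$ in probability, by Lemma 3 and $F^{\rm near}_t\ge u$. Lemma 2 with arbitrarily small $\eta$ now gives $P_\bullet(\lambda_\bullet+x)\to\Phi(x)$.

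Finally, both functions $P_\bullet$ are nondecreasing for large $p$. For OPT, any smaller snr can be simulated by adding noise and rescaling. For the MLE, fix $Z$: the objective is affine in $\lambda$ with slope $\rho(T)$, so $\rho(X_{\rm MLE})$ is nondecreasing in $\lambda$. Monotonicity upgrades pointwise convergence to $\Phi$ to uniform convergence. ∎

*Proof of Theorem 2.* For $h\ge0$ we have $\sup_x[\Phi(x)-\Phi(x-h)]=2\Phi(h/2)-1$. The formula therefore follows from Theorem 1 and Lemma 1.

By (1), $\nu/\lambda_0$ is of order $\sqrt k\,(k/p)^\kappa/L$. For $k=\lfloor p^\alpha\rfloor$, this tends to zero if $\alpha/2\le\kappa(1-\alpha)$, that is, if $\alpha\le\alpha_d$. Otherwise it tends to infinity.

In the latter case, at the stated $\lambda$, (2) gives $D_\lambda\to+\infty$ and $D_\infty\to-\infty$ in probability. With Lemma 3, the posterior sample is near and the MLE is far, with probability tending to one. ∎

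*Proof of Theorem 3.* Let $\lambda_\pm=\lambda_0-(c_\bullet\mp\epsilon)\nu/\lambda_0$ and $t=t(\lambda_\pm)$. Under $\mathbb P_{\lambda_\pm}$ consider the event
$$\pm D_t\ge\frac{\epsilon\nu}{2\lambda_0}\qquad\text{and}\qquad F_t^{\rm near}-F_t^{\rm mid}\ge\frac{\epsilon\nu}{2\lambda_0}.\tag{17}$$
By (2) and Lemma 3, its probability tends to one along every sequence with $k\ge\sqrt p$, $p/k\to\infty$ and $\nu/\lambda_0\to\infty$.

Hence there is a constant $K$ such that, whenever $k\ge\sqrt p$, $p/k\ge K$ and $\nu/\lambda_0\ge K$, the hypotheses of Lemma 2 hold and (17) has probability at least $3/4$. Otherwise, counterexamples for $K=1,2,\dots$ would contradict the preceding paragraph.

Take $\delta_0=1/K$. For fixed $\delta<\delta_0$ and $k=\lfloor\delta p\rfloor$, the quantities $\mu$ and $\tau$ converge, so $\nu/\lambda_0$ is of order $\sqrt p$. Thus the three conditions hold for large $p$.

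The left sides in (17) are $2$-Lipschitz in $Z$. By Lemma 8(a), both are at least $\eta=\epsilon\nu/(4\lambda_0)$ with probability $1-e^{-\Omega(p)}$. Lemma 2 gives $P_\bullet(\lambda_+)\to1$ and $P_\bullet(\lambda_-)\to0$. Monotonicity in $\lambda$ completes the proof. ∎

## Appendix B: Useful Lemmas

**Lemma 8.** *Let $Z$ be a standard Gaussian vector.*

*(a) (Gaussian concentration [18].) If $f$ is $\sigma$-Lipschitz, then $f(Z)$ deviates from a median by more than $y$ with probability at most $2e^{-y^2/(2\sigma^2)}$.*

*(b) (Ehrhard [19].) If $f$ is convex, then $y\mapsto\Phi^{-1}(\mathbb P(f(Z)\le y))$ is concave.*

*(c) (Harris; see [18].) If $E,E'$ are coordinatewise decreasing events of independent real random variables, then $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$.*

*(d) (Darroch [20].) If a finite sum of independent Bernoulli variables has an integer mean, then that mean is a mode.*

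**Lemma 9.** *For a finite nonempty family $\mathcal A$, the function $F_t=t^{-1}\log\sum_{T\in\mathcal A}e^{tH(T)}$ is nonincreasing and convex in $t>0$. It tends to $\max_{\mathcal A}H$, and $|\partial_tF_t|\le t^{-2}\log|\mathcal A|$.*

*Proof.* We have $\partial_tF_t=-S(t)/t^2$, where $S(t)\in[0,\log|\mathcal A|]$ is the entropy of the measure proportional to $e^{tH}$. Moreover $S'(t)=-t\operatorname{Var}_t(H)\le0$. The limit follows from $0\le F_t-\max_{\mathcal A}H\le t^{-1}\log|\mathcal A|$. ∎

*Proof of Lemma 1.* Put $x=1/d\le1/2$. From $\sec z\ge1+z^2/2$ we get $c_{\rm OPT}\ge\pi+3.87x^2$. Next,
$$m=2\exp\big(-\tfrac12\log(1-x^2)+x\operatorname{artanh}x\big)$$
is a power series in $x^2$ with nonnegative coefficients, so it is convex in $x^2$. It equals $2$ at $x=0$ and $4\cdot3^{-1/4}<3.04$ at $x=1/2$. Hence $m\le2+4.16x^2$, and
$$c_{\rm OPT}-c_{\rm MLE}\ge\pi-3-0.29/4>0.06.\qquad∎$$

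## Appendix C: Comparison with Bounds in the Literature

### A. Recovery thresholds

The normalized snr of [1] is $\gamma=\lambda/\sqrt{2k\log p}$. For $k=\lfloor p^\alpha\rfloor$, the MLE is shown there to recover a constant fraction of the nodes when $\gamma>1+\sqrt\alpha$. Both thresholds in Theorem 1 correspond to $\gamma\to\sqrt{1-\alpha}$, in agreement with [2], [3]. For $\alpha>\alpha_d$, their distance on this scale is $p^{-\kappa(1-\alpha)+o(1)}$, while each window has the smaller width $p^{-\alpha/2+o(1)}$.

For $d=2$ and small fixed $k/p$, the sufficient condition of [9, Theorem 1.2] becomes $\lambda>(1+\epsilon)\lambda_0$. Theorem 3 shows that the MLE already succeeds strictly below $\lambda_0$, and that the optimal estimator succeeds strictly earlier still.

### B. The unplanted maximum

For $d=2$ and $\alpha<2/3$, $\alpha\ne1/2$, Theorem 2.6 of the December 2022 version of [21] places the null maximum of $H$ at $\lambda_0-O(\log p/\lambda_0)$. For $\alpha>1/5$, the lower bound in that statement is incompatible with (13), which gives a polynomially larger deficit. Inequality (13) is a first-moment bound on solutions that no single exchange improves. No result of [21] is used here.
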